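# The asymptotic range of simultaneous diagonalization for the decomposition of a third-order tensor in rank-(L,L,1) terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simultaneous diagonalization (SD) method of Nion and De Lathauwer decomposes an $I\times J\times K$ tensor in $R\le K$ rank-$(L,L,1)$ terms by linear algebra, provided that a set of tensors built from minors of order $L+1$ is linearly independent. Counting equations limits $R$ to about $IJ/((L+1)!)^{1/(L+1)}$. This count was stated to be sufficient for generic terms, but the argument has a gap. For $L\ge2$, the best guarantee that we know of is about $IJ/((L+1)!)^2$. We consider exact, generic, complex data, with $L$ fixed and $\min(I,J)\to\infty$. In this limit, we prove that SD reaches the counting bound for $L\le3$, that it reaches a fraction greater than $2/e$ of the bound for every $L$, and that this fraction is $1-O(L^{-1/4})$. The range of SD, divided by $IJ$, is therefore asymptotic to $e/L$ for large $L$. The proofs reduce the problem to the zeros of a function on $(L+1)\times(L+1)$ matrices that is convex in each row and in each column.

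**Key words.** Multilinear algebra, block term decomposition, simultaneous diagonalization, generic rank, separate convexity, MinRank.

**AMS subject classifications.** 15A69, 15A15, 14M12

## 1 Introduction

The decomposition in rank-$(L,L,1)$ terms [5] writes a third-order tensor as a sum of outer products of a rank-$L$ matrix and a vector. It serves to separate components that are too rich for the PARAFAC model, which is the case $L=1$. Extending the PARAFAC algorithm of [4], Nion and De Lathauwer [11] reduced its computation to a linear system followed by a simultaneous diagonalization (SD); see also [12]. They stated that the reduction is valid for generic terms whenever $R\le K$ and

$$C_{R+L}^{L+1}-R\ \le\ C_I^{L+1}C_J^{L+1}. \tag{1}$$

Inequality (1) says that the linear system has enough equations, so it is necessary. The proof of sufficiency in [11] uses a false lemma (see Section 3.2), and Domanov and De Lathauwer list (1) as a bound to be verified for each choice of dimensions [7, Table 1.1]. For $L\ge2$, the best general guarantee that we know of is due to Johnston, Lovitz and Vijayaraghavan [9]. It falls short of (1) by a factor of about 20 for $L=2$ and 260 for $L=3$, and the factor grows faster than exponentially with $L$.

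Let $R_L(I,J)$ be the largest $R$ for which the reduction is generically valid (Definition 3.1). Let $N_L(I,J)$ be the largest $R$ that satisfies (1). We study

$$\gamma_L=\liminf_{\min(I,J)\to\infty}\frac{R_L(I,J)}{N_L(I,J)}\ \le\ 1 .$$

This paper makes two contributions.

i) We prove that $\gamma_1=\gamma_2=\gamma_3=1$ (Theorem 5.3). Thus (1) is correct to leading order for $L=2$ and $L=3$, the two block sizes in the experiments of [11].

ii) We prove that $\gamma_L>2/e$ for every $L$ (Theorem 6.1) and that $\gamma_L\ge1-O(L^{-1/4})$ (Theorem 6.4). Thus (1) is also correct to leading order for large $L$, the limit in $I$ and $J$ being taken first.

| $L$ | Guarantee of [9] | This paper | Upper bound (1) |
|---|---|---|---|
| 2 | $1/36$ | $0.550$ | $0.550$ |
| 3 | $1/576$ | $0.452$ | $0.452$ |
| 4 | $1/14400$ | $0.333$ | $0.384$ |
| 5 | $1/518400$ | $0.286$ | $0.334$ |
| $L\to\infty$ | $1/((L+1)!)^2$ | $\sim e/L$ | $\sim e/L$ |

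Table 1: Bounds on $R_L(I,J)/(IJ)$ as $\min(I,J)\to\infty$. Decimals are rounded.

We do not prove that $\gamma_L=1$ for any individual $L\ge4$, nor that (1) is exact for given $I$ and $J$.

Sections 2 and 3 give the prerequisites and recall the method and the known bounds. Section 4 reformulates the problem. Section 5 treats $L\le3$, and Section 6 treats any $L$. Section 7 gives a consequence for the MinRank problem, and Section 8 concludes.

**Notation.** All vector spaces are complex. We put $d=L+1$ and $C_n^k=\binom nk$. The vector $\mathbf e_i$ is the $i$th unit vector, $\mathbf 1$ is a vector of ones, and $\mathbf 1_n$ is the $n\times n$ matrix of ones. A *line* of a matrix is a row or a column.

## 2 Multilinear algebra prerequisites

**Definition 2.1. (Generic property)** A property is generic if it holds on a nonempty Zariski open set of parameters. A matrix of rank at most $L$ is parametrized as $\mathbf A\mathbf B^T$, with $\mathbf A\in\mathbb C^{I\times L}$ and $\mathbf B\in\mathbb C^{J\times L}$.

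Finitely many generic properties hold simultaneously on a nonempty open set. The nullity of a matrix that depends polynomially on the parameters is generically equal to its minimum.

**Definition 2.2. (Mixed product)** Identify $\mathbf X\in\mathbb C^{I\times J}$ with the element $\sum_{i,j}x_{ij}\,\xi_i\wedge\eta_j$ of the exterior algebra on $\xi_1,\dots,\xi_I,\eta_1,\dots,\eta_J$. The mixed product $\mathbf X_1\cdots\mathbf X_d$ is the product in this algebra.

These elements have even degree, so they commute. We can therefore evaluate a polynomial $f$ at a tuple of matrices, and we write $\mathbf X^\alpha$ for the value of the monomial $z^\alpha$. Up to sign, the coordinates of $\mathbf X^d$ are $d!$ times the $d\times d$ minors of $\mathbf X$. Hence $\mathbf X^d=0$ exactly when $\mathbf X$ has rank at most $L$. The mixed product of $d$ matrices is the rank-$L$ detection mapping $\Phi_L$ of [11], with redundant entries removed.

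**Definition 2.3. (Relation)** A relation of $\mathbf X_1,\dots,\mathbf X_R$ is a homogeneous polynomial $f(z_1,\dots,z_R)$ of degree $d$ such that $f(\mathbf X_1,\dots,\mathbf X_R)=0$. The monomials $z_r^d$ are called *pure*.

## 3 Decomposition in rank-(L,L,1) terms

### 3.1 Algebraic model and algorithm

Consider

$$\mathcal T=\sum_{r=1}^R\mathbf X_r\circ\mathbf c_r,\qquad \mathbf X_r=\mathbf A_r\mathbf B_r^T .$$

Assume that the matrices $\mathbf X_r$ are linearly independent, and likewise the vectors $\mathbf c_r\in\mathbb C^K$. This is generic when $R\le\min(IJ,K)$. The remaining assumption of [11] is the linear independence of the family

$$\Omega_L=\big(\mathbf X^\alpha:\ z^\alpha\text{ has degree }d\text{ and is not pure}\big).$$

Equivalently, the pure monomials span the relations.

Under these assumptions, let $\mathbf E_1,\dots,\mathbf E_R$ be a basis of the span of the $I\times J$ slices of $\mathcal T$, and write $\mathbf X_r=\sum_sw_{sr}\mathbf E_s$. The relations of the $\mathbf E_s$ are the solutions of a known linear system. They are spanned by the $R$ powers $(\sum_sw_{sr}z_s)^d$. The matrix slices of the associated symmetric tensors have the form $\mathbf W\boldsymbol\Lambda\mathbf W^T$ with $\boldsymbol\Lambda$ diagonal. Their simultaneous diagonalization yields $\mathbf W$, and hence the decomposition [11, Section 9.1]. For fixed $L$, all the matrices involved have polynomial size.

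**Definition 3.1. (Range of SD)** For $I,J>L$, let $R_L(I,J)$ be the largest $R$ for which $\Omega_L$ is linearly independent for generic $\mathbf A_r$ and $\mathbf B_r$.

Generic independence then holds for every smaller $R$ as well. The family $\Omega_L$ has $C_{R+L}^{d}-R$ members in a space of dimension $C_I^dC_J^d$. Hence

$$R_L(I,J)\le N_L(I,J)=(1+o(1))\,\frac{IJ}{(d!)^{1/d}}\qquad\text{as }\min(I,J)\to\infty. \tag{2}$$

### 3.2 Known bounds

The decomposition is generically unique when $R\le\min((I-L)(J-L),K)$ [7, Theorem 2.16]. That result does not come with an algorithm, and it says nothing about $\Omega_L$.

The derivation of (1) in [11] rests on Lemma 8.1 of that paper and its variants. The lemma asserts that, for generic $\mathbf c_1,\dots,\mathbf c_R\in\mathbb C^N$ with $R<N$, the tensors $\mathbf c_u\otimes\mathbf c_v\otimes\mathbf c_w$ with $u\le v\le w$, not all equal, are independent modulo any fixed subspace whose codimension is at least their number. Take $R=3$, $N\ge4$ and the subspace $F\otimes\mathbb C^N\otimes\mathbb C^N$, where $F$ is a hyperplane. Its codimension is $N^2\ge7$. However, a nonzero combination $\mathbf c$ of $\mathbf c_1$ and $\mathbf c_2$ lies in $F$, so $\mathbf c\otimes\mathbf c_3\otimes\mathbf c_3$ contradicts the assertion. The corresponding error in [4] was found in [9, Appendix A].

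The analysis behind [9, Corollary 4] gives $R_L(I,J)\ge(1-o(1))IJ/(d!)^2$. For $L=1$, Dastidar, Weicht and Wein [3] raised the constant from $1/4$ to $1/2$ and conjectured the value $1/\sqrt2$. Linear systems of higher degree are studied in [6] for subspaces that contain no low-rank matrix. Here we keep the system of degree $d$ used in [11].

## 4 Reformulation in terms of density patterns

### 4.1 From few relations to none

Let $\delta(M)$ be the dimension of the space of relations of $M$ generic $I\times J$ matrices of rank one. The next lemma shows that one unwanted relation among rank-$L$ matrices produces many relations among slightly more rank-one matrices. It is in the spirit of the restriction arguments of [8, 9].

**Lemma 4.1** *If $R>R_L(I,J)$ and $N\ge dL$, then $\delta(R+N)\ge C_N^d/C_{dL}^d$.*

**Proof of Lemma 4.1** Choose a maximal subfamily of $\Omega_L$ that is generically independent. It omits some member $\mathbf X^\alpha$. On a nonempty open set $O$ of parameters, there is then a relation in which $z^\alpha$ has coefficient 1. After renumbering, $z^\alpha$ involves exactly the variables $z_1,\dots,z_k$. Since it is not pure, $2\le k\le d$ and every $\alpha_i\le L$.

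Take generic rank-one matrices $\mathbf Y_1,\dots,\mathbf Y_N$ and generic rank-$L$ matrices $\mathbf X_{k+1},\dots,\mathbf X_R$. Partition each subset $S\subset\{1,\dots,N\}$ of size $kL$ into groups $S_1,\dots,S_k$ of size $L$, and put $\mathbf X_i^S=\sum_{p\in S_i}\mathbf Y_p$. The parameters of $(\mathbf X_1^S,\dots,\mathbf X_k^S,\mathbf X_{k+1},\dots,\mathbf X_R)$ form a subset of the parameters just chosen. They therefore lie in $O$ for all $S$ at once.

In the relation belonging to $S$, substitute $z_i=\sum_{p\in S_i}y_p$ for $i\le k$. The result is a relation $f_S$ of $(\mathbf Y_1,\dots,\mathbf Y_N,\mathbf X_{k+1},\dots,\mathbf X_R)$ that involves $y_p$ only for $p\in S$. A squarefree monomial with $\alpha_i$ variables from each $S_i$ has coefficient $\prod_i\alpha_i!\ne0$ in $f_S$.

Let $E$ be the projection of the whole space of relations onto the squarefree monomials of degree $d$ in the $y_p$. Identify these monomials with $d$-subsets of $\{1,\dots,N\}$. Choose $\dim E$ of them whose coefficients determine the elements of $E$. Since $f_S$ has a nonzero projection, every $S$ contains a chosen subset. Thus

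$$\dim E\ \ge\ C_N^{kL}/C_{N-d}^{kL-d}=C_N^d/C_{kL}^d\ \ge\ C_N^d/C_{dL}^d .$$

Specializing the $\mathbf X_r$ to rank one and adding $k$ further matrices cannot decrease the dimension of the space of relations. ■

### 4.2 The defect of a pattern

**Definition 4.2. (Pattern, defect)** A pattern is a matrix $\mathbf P\in[0,1]^{n\times n}$. Let $U_1,\dots,U_n,V_1,\dots,V_n$ be spaces of dimensions $I_1,\dots,I_n,J_1,\dots,J_n$, and let $\Pi$ be the product of these $2n$ dimensions. Put $r_{ij}=\lfloor p_{ij}I_iJ_j\rfloor$. Let $w_{ij}:\mathbb C^{r_{ij}}\to U_i\otimes V_j$ send the unit vectors to generic rank-one tensors. The tensor products of these maps define

$$\Psi:\ \bigoplus_{\sigma}\ \bigotimes_{i=1}^n\mathbb C^{r_{i\sigma(i)}}\ \longrightarrow\ \bigotimes_iU_i\otimes\bigotimes_jV_j ,$$

where $\sigma$ runs over the permutations of $\{1,\dots,n\}$. The defect of $\mathbf P$ is

$$\kappa(\mathbf P)=\limsup\ \frac{\dim\ker\Psi}{\Pi},$$

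as the smallest of the $2n$ dimensions tends to infinity. The pattern is *good* if $\kappa(\mathbf P)=0$. The empty pattern is good.

**Lemma 4.3** *The defect has the following properties.*

*i) It is invariant under row permutations, column permutations and transposition.*

*ii) It is nondecreasing in each entry and Lipschitz continuous.*

*iii) It is convex in each line when the other entries are fixed.*

*iv) Suppose that row $i$, or column $j$, vanishes outside position $(i,j)$. If the pattern obtained by deleting row $i$ and column $j$ is good, then $\mathbf P$ is good.*

**Proof of Lemma 4.3** Property i) is clear.

Suppose that all $r_{kl}\le I_kJ_l$. Increasing $r_{ij}$ by one adds at most $(n-1)!\,\Pi/(I_iJ_j)$ columns to the matrix of $\Psi$. The nullity does not decrease, and it increases by at most this number. This proves ii).

For iii), let the first row be $t\mathbf p'+(1-t)\mathbf p''$, with $0<t<1$. Write $U_1=U'\oplus U''$ with $\dim U'=\lfloor tI_1\rfloor$. For each $j$, use generic rank-one tensors in $U'\otimes V_j$ and in $U''\otimes V_j$, in the numbers prescribed by $p_j'$ and $p_j''$. Their total number differs from $r_{1j}$ by $O(J_j)$, which changes the generic nullity by $O(\Pi/I_1)$. For this choice, $\Psi$ is the direct sum of the maps belonging to the two patterns with first rows $\mathbf p'$ and $\mathbf p''$. The maps $w_{ij}$ with $i>1$ are shared, and can be taken generic for both summands. The generic nullity is at most the nullity of this special choice. Dividing by $\Pi$ and passing to the limit gives iii).

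In iv), only permutations with $\sigma(i)=j$ contribute. Hence $\Psi=w_{ij}\otimes\Psi'$, where $\Psi'$ belongs to the smaller pattern. The map $w_{ij}$ is injective, because $r_{ij}\le I_iJ_j$ and rank-one tensors span $U_i\otimes V_j$. ■

We call an application of iv) a *deletion*. Bounding a separately convex function by repeatedly splitting one argument is a classical device; see [1, 10].

**Proposition 4.4** *If $\rho\mathbf 1_d$ is good, then $\liminf_{\min(I,J)\to\infty}R_L(I,J)/(IJ)\ge\rho$.*

**Proof of Proposition 4.4** Put $M=\lfloor\rho IJ\rfloor$ and fix $q\ge d$. Select $q$ disjoint groups of $\lfloor I/q\rfloor$ rows and $q$ disjoint groups of $\lfloor J/q\rfloor$ columns. In each of the $q^2$ resulting blocks, place $\lfloor\rho\lfloor I/q\rfloor\lfloor J/q\rfloor\rfloor$ generic rank-one matrices. Complete the list to length $M$ with $o(IJ)$ zero matrices.

At most $(d^2/q+o(1))(IJ)^d$ monomials of degree $d$ involve a zero matrix, or have two factors in the same group of rows or of columns. Sort the other monomials by the $d$ row groups and the $d$ column groups that they use. Different classes take their values in independent subspaces of the exterior algebra. On each class, evaluation is the map $\Psi$ of the pattern $\rho\mathbf 1_d$, up to a sign on each summand. Its nullity is $o((IJ)^d)$.

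The number of classes depends only on $q$ and $d$. Hence $\delta(M)\le(d^2/q+o(1))(IJ)^d$ for every $q$, which means that $\delta(M)=o((IJ)^d)$.

Suppose that $R_L(I,J)<(\rho-\varepsilon)IJ$ along a sequence with $\min(I,J)\to\infty$. Lemma 4.1, with $R=R_L(I,J)+1$ and $N=M-R$, then bounds $\delta(M)$ below by a positive multiple of $(IJ)^d$. This is a contradiction. ■

By (2) and Proposition 4.4,

$$\rho\mathbf 1_d\text{ is good}\quad\Longrightarrow\quad\gamma_L\ge\rho\,(d!)^{1/d}. \tag{3}$$

In Sections 5 and 6, the only properties of $\kappa$ that we use are those of Lemma 4.3.

## 5 The sharp asymptotic bound for $L\le3$

### 5.1 Preliminary lemmas

We first give a continuous form of convexity.

**Lemma 5.1** *Let $\mathbf P(\tau)$, $0\le\tau\le\tau_1$, be a smooth family of patterns in which $m$ rows are equal to $\mathbf x(\tau)$ and the other rows are constant. Suppose that $\mathbf y=\mathbf x-d\mathbf x/d\tau$ has entries in $[0,1]$, and that replacing one of these $m$ rows by $\mathbf y(\tau)$ always gives a good pattern. If $\mathbf P(\tau_1)$ is good, then so is $\mathbf P(0)$. The same holds for columns.*

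**Proof of Lemma 5.1** Uniformly in $\tau$,

$$\mathbf x(\tau)=(1-h)\,\mathbf x(\tau+h)+h\,\mathbf y(\tau)+O(h^2).$$

Apply convexity to the $m$ rows in turn. Each pattern containing $\mathbf y(\tau)$ appears with weight at most $h$. It is within $O(h)$ of a good pattern, so its defect is $O(h)$. Thus $\kappa(\mathbf P(\tau))\le\kappa(\mathbf P(\tau+h))+O(h^2)$. Sum over $\tau_1/h$ steps and let $h\to0$. ■

Given a tree on $\{1,\dots,k\}$ and $\boldsymbol\mu\in[0,1]^k$, define a pattern $\mathbf Q_m(\rho;\boldsymbol\mu)$ of order $m+k-1$ as follows. It has $k$ *tree columns* and $m-1$ *free columns*. Each edge of the tree gives a row with ones at its two endpoints and zeros elsewhere. The other $m$ rows are equal to $(\boldsymbol\mu,\rho\mathbf 1)$. Statements about $\mathbf Q_m$ are meant for every tree, and we write $s=\sum_i\mu_i$.

We will use two observations.

(T1) If all entries of $\boldsymbol\mu$ except $\mu_i$ vanish, deletions at the leaves other than $i$ reduce $\mathbf Q_m(\rho;\boldsymbol\mu)$ to $\mathbf Q_m(\rho;\mu_i)$. By convexity in the last row, $\mathbf Q_1$ is therefore good whenever $s\le1$.

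(T2) Suppose that a pattern contains the edge rows, and also a further row whose only nonzero entry is in a tree column. Then deletions remove that row, the edge rows and all the tree columns, working outwards from that column.

Call $(\rho;\boldsymbol\mu)$ *$m$-admissible* if

$$m!\,s\rho^{m-1}=1,\qquad s\le1,\qquad (m-1)\max_i\mu_i\ge1-s .$$

These conditions imply $s\ge1/m$, so that $g=(m-1)!\,\rho^{m-1}=1/(ms)\le1$. Put $\rho_*=24^{-1/4}>0.451$.

**Lemma 5.2** *If $(\rho;\boldsymbol\mu)$ is $m$-admissible, then $\mathbf Q_m(\rho;\boldsymbol\mu)$ is good in each of the following cases:*

- *$m=2$;*
- *$m=3$ and $\rho\ge\rho_*$;*
- *$m=4$, $\rho\ge\rho_*$ and $k=1$.*

*In particular, $(m!)^{-1/m}\mathbf 1_m$ is good for $m\le4$.*

**Proof of Lemma 5.2** The last assertion is the case $k=1$, $\mu_1=\rho$, and is trivial for $m=1$. We treat $m=2,3,4$ in this order.

The value $s=1$ can occur only for $m=2$. It follows by continuity from the case $s<1$, on replacing $\boldsymbol\mu$ by $(1-\varepsilon)\boldsymbol\mu$ and adjusting $\rho$. So assume $s<1$, and number the tree so that $\mu_1$ is largest. Put

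$$\theta=m\rho(1-g).$$

In the three cases, $\theta$ equals $2\rho(1-\rho)$, $3\rho(1-2\rho^2)$ and $4\rho(1-6\rho^3)$. The first two are at most $1/2$ and $\sqrt{2/3}$. The third is decreasing for $\rho\ge0.45$ and is below $0.82$ at $\rho=0.45$. Hence $0\le\theta\le0.82$.

*(i) Emptying the tree columns.* Fix $i$. Let $\mu_i(\tau)=1-(1-\mu_i)e^\tau$, let $\mu_l(\tau)=\mu_le^\tau$ for $l\ne i$, and determine $\rho(\tau)$ from $m!\,s\rho^{m-1}=1$. Then $ds/d\tau=s-1$ and

$$\frac{d\rho}{d\tau}=\frac{\rho(1-s)}{(m-1)s}=\rho-\frac{\theta}{m-1}\ \ge0 .$$

Do this for $i=k,\dots,2$ in turn, each time until $\mu_i=0$. Both $\mu_1$ and $1-s$ are multiplied by $e^\tau$, so admissibility is preserved. Then do it for $i=1$, until $\mu_1=s=1/m$.

By (T1), the final pattern reduces to $\mathbf Q_m(\rho;1/m)$. The first column of this pattern is the average of the unit vectors. Convexity and deletion reduce it to $\rho\mathbf 1_{m-1}$ with $(m-1)!\,\rho^{m-1}=1$, which is already known to be good.

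Let $\hat{\mathbf Q}_m(\rho;\boldsymbol\mu;x)$ denote $\mathbf Q_m(\rho;\boldsymbol\mu)$ with one of its $m$ equal rows replaced by $(\mathbf e_i,x\mathbf 1)$. By Lemma 5.1, it remains to prove that this pattern is good for $x=\theta/(m-1)$, for all $(\rho;\boldsymbol\mu)$ as in the statement.

*(ii) Passing from $m$ to $m-1$.* Put

$$s^+=\rho+\theta s=m\rho s\ \ge s,$$

and suppose that $s^+\le1$. By convexity in the new row and symmetry of the free columns, we may replace $x\mathbf 1$ by $(\theta,0,\dots,0)$. On the new row and the $m-1$ equal rows, split the first free column as

$$(\theta,\ \rho\mathbf 1)=\theta\,\big(1,\ (s^+-s)\mathbf 1\big)+(1-\theta)\,\big(0,\ s^+\mathbf 1\big). \tag{4}$$

The first choice gives $\mathbf Q_{m-1}(\rho;(\boldsymbol\mu,s^+-s))$. By (T2), the second reduces to $\mathbf Q_{m-1}(\rho;s^+)$.

For $m=2$ we have $s^+=1$, and both patterns are good by (T1). For $m\ge3$ we have $(m-1)!\,s^+\rho^{m-2}=1$. Both pairs are therefore $(m-1)$-admissible as soon as $(m-2)\max_i\mu_i\ge1-s^+$.

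- For $m=3$ and $\rho\ge1/2$, we have $s^+=1/(2\rho)\in[1/\sqrt2,1]$ and $s=\frac23(s^+)^2$. This gives $\max_i\mu_i\ge(1-s)/2\ge1-s^+$.
- For $m=4$, we have $s^+=1/(6\rho^2)\in[1/2,1]$. This gives $2\mu_1=2s\ge1/2\ge1-s^+$.

*(iii) The remaining case: $m=3$ and $\rho_*\le\rho<1/2$.* Here $2/3<s<0.82$, $x\le0.41$ and

$$2\rho^2+4s\rho x=1. \tag{5}$$

Keep $\boldsymbol\mu$ fixed. Let $x(\tau)=1-(1-x)e^\tau$ decrease, and let $\rho$ increase according to (5), until $\rho=1/2$. At that point $x=1/(4s)$. The splitting (4) then applies with $2x$ in place of $\theta$ and with $s^+=1$. It gives two 2-admissible pairs, so the final pattern is good.

Differentiating (5) gives $d\rho/d\tau=\rho-\alpha$, where $\alpha$ is defined by

$$(s+\alpha)\rho+\alpha sx=\tfrac12 . \tag{6}$$

We apply Lemma 5.1 to the two free columns. We must show that the pattern $\mathbf G$ is good, where $\mathbf G$ consists of the edge rows, the row $(\mathbf e_i,1,x)$ and two rows $(\boldsymbol\mu,\alpha,\rho)$. We claim that

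$$(1-s)/2\ \le\ \alpha\ \le\ 1-s. \tag{7}$$

The lower bound holds because $\alpha=(\frac12-s\rho)/(\rho+sx)$, with $\rho\le\frac12$ and $\rho+sx\le1$. The upper bound is equivalent to $\rho+(1-s)sx\ge\frac12$. By (5) and $1-s>0.18$, the left-hand side is at least

$$0.91\rho+0.045/\rho\ \ge\ 0.91\cdot0.451+0.09\ >\ \tfrac12 .$$

*(iv) The pattern $\mathbf G$.* Now keep $x$ fixed. Let $\boldsymbol\mu(\tau)=\boldsymbol\mu e^\tau$ and $\alpha(\tau)=1-(1-\alpha)e^\tau$, determine $\rho(\tau)$ from (6), and stop when $\alpha=0$. Put $S=s+\alpha$. The quantity $1-S\ge0$ is multiplied by $e^\tau$. Thus $s$ increases and $S$ does not, and they have a common final value $s_1$. By (7), at $\tau=0$,

$$1\ \ge\ s_1=\frac{s}{1-\alpha}\ \ge\ \frac{2s}{1+s}\ \ge\ 0.8 .$$

Initially $\max_l\mu_l\ge(1-s)/2\ge1-S$, and the inequality $\max_l\mu_l\ge1-S$ persists. After one deletion, the final pattern is therefore a 2-admissible $\mathbf Q_2$, which is good.

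Differentiating (6) gives $d\rho/d\tau=\rho-\beta$, where

$$\beta=\frac{1-\rho-sx}{S}.$$

By (6), $\rho\le1/(2S)$. Hence $\rho+sx\le1/(2s_1)+0.41s_1<1$, and $\beta>0$. Also $\alpha s\le s(1-s)\le2/9$, so (6) gives $\rho\ge0.4$. It follows that

$$x+\beta\ \le\ x+\frac{0.6-2x/3}{0.8}\ <\ 1 .$$

By Lemma 5.1, it remains to treat the pattern that consists of the edge rows and the three rows

$$(\mathbf e_i,1,x),\qquad(\mathbf 0,1,\beta),\qquad(\boldsymbol\mu,\alpha,\rho).$$

Split its last column as

$$(x,\beta,\rho)=x\,(1,0,1-s)+\beta\,(0,1,1-S)+(1-x-\beta)\,(0,0,1).$$

After one deletion, the first choice gives $\mathbf Q_1$ with weights $(\boldsymbol\mu,1-s)$. The second gives $\mathbf Q_1$ with weights $(\boldsymbol\mu,\alpha,1-S)$. Both are good by (T1). The third reduces to the empty pattern by one deletion and (T2). ■

### 5.2 The bound

**Theorem 5.3** *For $L\in\{1,2,3\}$,*

$$R_L(I,J)=(1+o(1))\,\frac{IJ}{((L+1)!)^{1/(L+1)}}\qquad\text{as }\min(I,J)\to\infty .$$

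*Equivalently, $\gamma_1=\gamma_2=\gamma_3=1$.*

**Proof of Theorem 5.3** Combine Lemma 5.2 with (2) and (3). ■

For $L=1$, this is the constant conjectured in [3].

## 6 Bounds for any value of $L$

### 6.1 A uniform bound

**Theorem 6.1** *For every $n\ge1$, the pattern $\frac2{n+1}\mathbf 1_n$ is good. Consequently, for every $L\ge1$,*

$$\liminf_{\min(I,J)\to\infty}\frac{R_L(I,J)}{IJ}\ge\frac2{L+2}\qquad\text{and}\qquad\gamma_L>\frac2e .$$

**Proof of Theorem 6.1** We use induction on $n$, the case $n=1$ being a deletion. Each row can be written as

$$\frac1{n+1}\,\mathbf e_1+\frac n{n+1}\Big(\frac1n,\frac2n,\dots,\frac2n\Big).$$

Split the rows one after another. If a row becomes $\mathbf e_1$, a deletion leaves a pattern bounded by $\frac2n\mathbf 1_{n-1}$, which is good. If no row does, the first column ends as $\frac1n\mathbf 1$. This is the average of the unit vectors, and each of them leads by a deletion to $\frac2n\mathbf 1_{n-1}$.

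The consequences follow from Proposition 4.4, from (3), and from $(d+1)^d/d!=\prod_{k=1}^d(1+1/k)^k<e^d$. ■

To replace the constant 2 by $e$, we let a row that acquires an entry 1 keep part of its other entries. That row must then be emptied in its turn, which may create a column of the same kind, and so on. The lines waiting to be emptied form a path.

### 6.2 Path patterns

Label the lines of an $n\times n$ pattern $v_1,\dots,v_{2n}$, with odd labels for columns and even labels for rows. Define $\mathbf P_n(\rho;\mu_1,\dots,\mu_t)$ by giving the entry common to $v_a$ and $v_b$, for $a<b$ of opposite parity:

$$\begin{cases}1&\text{if }b=a+1\le t,\\ 0&\text{if }a+1<b\le t,\\ \mu_a&\text{if }a\le t<b,\\ \rho&\text{if }t<a.\end{cases}$$

In particular, $\mathbf P_n(\rho)=\mathbf P_n(\rho;\rho)=\rho\mathbf 1_n$.

**Lemma 6.2** *Let $1\le t\le2n-2$. The pattern $\mathbf P_n(\rho;\mu_1,\dots,\mu_t)$ is good in each of the following situations.*

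*i) $t=1$, $\mu_1\le1/n$, and $\mathbf P_{n-1}(\rho)$ is good.*

*ii) $t\ge2$, $\mu_t=0$, and $\mathbf P_{n-1}(\rho;\mu_1,\dots,\mu_{t-2})$ is good.*

*iii) There are $0\le g\le1$ and $0<q<1$, with $q\le\mu_t$, such that*

$$\mathbf P_n\Big(\rho';\mu_1',\dots,\mu_{t-1}',\frac{\mu_t-q}{1-q}\Big)\quad\text{and}\quad\mathbf P_n\big(\rho';\mu_1',\dots,\mu_t',(1-g)\rho\big) \tag{8}$$

*are good patterns, where $\mu_a'=\mu_a/(1-q)$ and $\rho'=\rho\,(1+gq/(1-q))$.*

**Proof of Lemma 6.2** In i), the first column is bounded by the average of the unit vectors. In ii), the only nonzero entry of $v_t$ is on $v_{t-1}$, and we delete these two lines.

In iii), the lines $v_b$ with $b>t$ and $b-t$ odd are all equal to one vector $\mathbf x$. Let $\mathbf y$ have entry 1 on $v_t$, entry 0 on $v_a$ for $a<t$, and entry $(1-g)\rho$ on $v_a$ for $a>t$. Then

$$\mathbf x=q\mathbf y+(1-q)\mathbf x',$$

where the corresponding entries of $\mathbf x'$ are $(\mu_t-q)/(1-q)$, $\mu_a'$ and $\rho'$.

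Split these lines one after another, stopping when one of them becomes $\mathbf y$. If none does, the result is bounded by the first pattern in (8). If one does, relabel it $v_{t+1}$. Each of the others equals $\mathbf x$ or $\mathbf x'$, so the result is bounded by the second pattern in (8). ■

### 6.3 A game on lists

Lemma 6.2 iii) requires both outcomes to be good, so we let an opponent choose between them.

A position is a list $(x_1,\dots,x_t)$, initially $(1)$. In a move, we choose $0<\Delta\le x_t$ and $0\le g\le1$, and we pay $g\Delta$. The opponent then gives one of two answers:

(a) replace $x_t$ by $x_t-\Delta$;

(b) append the entry $1-g$.

If the list now has at least two entries and ends in 0, its last two entries are removed. If it consists of one entry that is at most $1/e$, that entry is removed. Either event counts as one *removal*. The game ends when the list is empty.

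Let $k$ be the number of removals, $\Gamma$ the total payment, and $D$ the sum of the numbers $\Delta$ over all moves.

**Lemma 6.3** *For every integer $H\ge2$, there is a strategy under which the game ends after a bounded number of moves, the list never has more than $H+1$ entries, and at the end*

$$k\le2H^2,\qquad D\le3k,\qquad\Gamma\le\Big(\frac1e+\frac4H\Big)k .$$

**Proof of Lemma 6.3** Put $\lambda=1-1/H$. Then

$$\lambda^H<1/e<\lambda^{H-1}\le1/e+1/H .$$

Give the entry in place $t$ the *level* $\ell=H-t$. Its *counter* $j$ is the number of answers (a) that it has received. When the last entry has level $\ell$ and counter $j$, we choose

$$\Delta=\lambda^j/H,\qquad g=\lambda^{\ell-j}.$$

Once $H^2$ removals have occurred, we switch to $g=1$ for the rest of the game, with the same rule for $\Delta$.

*(i) The moves are legal.* The first entry equals $\lambda^j$. It is played only while $j\le H-1$, which is its level. Any other entry is created as $1-\lambda^h$ for an integer $h$ with $0\le h\le\ell+1$, where $\ell$ is its own level. It then equals $\lambda^j-\lambda^h$ and is played only while $j<h$. By induction on the moves, every move has $j\le\ell$, $g\le1$ and $\Delta\le x_t$. Only entries of nonnegative level are played, so the list has at most $H+1$ entries.

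*(ii) The game ends.* At the switch, at most $H$ entries are present. From then on, answer (b) appends 0, so each later removal takes at least one of those entries. Thus $k\le H^2+H\le2H^2$. The number of entries ever created is therefore bounded. Each answer (b) creates an entry, and each entry receives at most $H$ answers (a). This bounds the number of moves.

In a finished game, at most $2k$ entries have appeared. For each entry, its answers (a) contribute at most 1 to $D$. There are at most $2k$ answers (b), each with $\Delta\le1/H$. Hence $D\le3k$.

*(iii) The payment.* The moves with answer (b) cost at most $2k/H$ in total. If the switch occurs, the later moves with answer (a) cost at most $H\le k/H$ in total.

Before the switch, a move at level $\ell$ costs $\lambda^\ell/H$, whatever the counter. Charge each such move with answer (a) to the removal of its entry. If the first entry is removed alone, the charge is at most $H\cdot\lambda^{H-1}/H=\lambda^{H-1}$.

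Otherwise an entry of level $\ell$ and counter $j$ is removed together with its successor. The successor was created as $1-\lambda^h$ when that counter was already $j$. Thus $j+h\le\ell$, and the successor received $h$ answers (a). The charge is at most

$$\frac{j\lambda^\ell+h\lambda^{\ell-1}}H\ \le\ \frac{\ell\lambda^{\ell-1}}H\ \le\ \lambda^{H-1},$$

because $\ell\lambda^{\ell-1}$ is nondecreasing on the integers $0\le\ell\le H$. Altogether, $\Gamma\le(\lambda^{H-1}+3/H)k$. ■

### 6.4 The sharp constant for large $L$

**Theorem 6.4** *There is an absolute constant $c_0$ such that $\gamma_L\ge1-c_0L^{-1/4}$ for all $L\ge1$. In particular,*

$$\lim_{L\to\infty}\ \liminf_{\min(I,J)\to\infty}\ \frac{L\,R_L(I,J)}{IJ}=e,$$

*and the same holds with $\limsup$ in place of $\liminf$.*

**Proof of Theorem 6.4** Fix $H\ge2$, and put

$$\lambda=1-\frac1H,\qquad\zeta=\frac1\lambda\Big(\frac1e+\frac4H\Big),\qquad z_n=\zeta n+6H^3 .$$

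We prove by induction on $n$ that $z_n^{-1}\mathbf 1_n$ is good. For $n\le6H^3$ we have $z_n^{-1}\le1/n$, and Theorem 6.1 applies.

Let $n>6H^3$ and $z=z_n$. Play the strategy of Lemma 6.3, and let $k$ and $D$ denote their current values. At all times,

$$n-k\ge H+1\qquad\text{and}\qquad z-D\ \ge\ z-6H^2\ \ge\ \lambda z .$$

To each position reached, attach the pattern

$$\mathbf P_{n-k}\Big(\rho;\ \frac{x_1}{z-D},\dots,\frac{x_t}{z-D}\Big). \tag{9}$$

Here $\rho$ starts at $1/z$. A move $(\Delta,g)$ multiplies it by $1+g\Delta/(z-D-\Delta)$, where $D$ is the value before the move. Since $g\le1$, we always have $\rho\le1/(z-D)$. All entries of (9) lie in $[0,1]$, and the initial pattern is $z^{-1}\mathbf 1_n$.

We show by backward induction on the finite game tree that all the patterns (9) are good.

At the end of the game, $k\ge1$ and

$$\log(\rho z)\ \le\ \frac{\Gamma}{\lambda z}\ \le\ \frac{\zeta k}{z}\ \le\ \log\frac z{z-\zeta k}.$$

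Thus $\rho\le1/z_{n-k}$, and $\rho\mathbf 1_{n-k}$ is good by the induction on $n$.

The removal of two entries is covered by Lemma 6.2 ii). The removal of a single entry is covered by Lemma 6.2 i), because

$$\frac{x_1}{z-D}\le\frac1{e\lambda z}\le\frac1n .$$

For a move $(\Delta,g)$, apply Lemma 6.2 iii) with $q=\Delta/(z-D)$. Then $\mu_a'=x_a/(z-D-\Delta)$, and $\rho'$ is the updated value of $\rho$. The first pattern in (8) is the one attached to answer (a). The second is bounded by the one attached to answer (b), since $(1-g)\rho\le(1-g)/(z-D-\Delta)$. This completes both inductions.

Now take $n=d$ and $H=\lceil d^{1/4}\rceil$. Then $z_d=d/e+O(d^{3/4})$. Since $(d!)^{1/d}\ge d/e$, implication (3) gives $\gamma_L\ge1-O(d^{-1/4})$. The two limits follow from this, from (2), and from $(d!)^{1/d}\sim d/e$. ■

## 7 Consequence for the MinRank problem

The MinRank problem asks for the matrices of rank at most $L$ in a given linear space. A standard approach is to linearize the minors of order $L+1$, and its success is usually predicted by counting equations [2]. Our bounds give a guarantee for generic complex instances.

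**Corollary 7.1** *Let $0\le p\le R<R_L(I,J)$. Let $\mathbf Z_1,\dots,\mathbf Z_p$ be generic $I\times J$ matrices of rank $L$, and let $\mathbf Z_{p+1},\dots,\mathbf Z_R$ be generic $I\times J$ matrices. Then the $d\times d$ minors of $\sum_rx_r\mathbf Z_r$ span the same space as the monomials of degree $d$ other than $x_1^d,\dots,x_p^d$.*

**Proof of Corollary 7.1** Expand $(\sum_rx_r\mathbf Z_r)^d$ in the mixed product. The assertion becomes the statement that $z_1^d,\dots,z_p^d$ span the relations of the $\mathbf Z_r$. These monomials are always relations, so one example suffices.

Take $\mathbf X_1,\dots,\mathbf X_{R+1}$ of rank $L$ with $\Omega_L$ independent. Put $\mathbf Z_r=\mathbf X_r$ for $r\le p$, and $\mathbf Z_r=\mathbf X_r+\mathbf X_{R+1}$ for $r>p$. A relation $f$ of the $\mathbf Z_r$ satisfies

$$f(z_1,\dots,z_p,z_{p+1}+z_{R+1},\dots,z_R+z_{R+1})=\sum_{r=1}^{R+1}a_rz_r^d$$

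for some scalars $a_r$. Setting $z_{R+1}=0$ gives $f=\sum_{r\le R}a_rz_r^d$. Comparing the coefficients of $z_r^Lz_{R+1}$ then gives $a_r=0$ for $p<r\le R$. ■

Theorems 5.3, 6.1 and 6.4 therefore also give guarantees for the algorithm of [9], with any number of planted matrices. For $p=0$, that algorithm certifies that the space contains no nonzero matrix of rank at most $L$.

## 8 Conclusion

For generic exact data with $R\le K$ and large $I$ and $J$, the count (1) describes the range of the SD method to leading order when $L\le3$, and up to a relative error $O(L^{-1/4})$ when $L$ is large. For no $L$ does it overstate the asymptotic range by a factor as large as $e/2$.

It remains open whether $\gamma_L=1$ for each $L\ge4$. By (3), it would suffice to show that $(n!)^{-1/n}\mathbf 1_n$ is good for all $n\ge5$. Our proofs do not address the exactness of (1) in finite dimensions, or the conditioning of the linear system near the bound.

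## References

[1] R. J. Aumann and S. Hart, *Bi-convexity and bi-martingales*, Israel J. Math., 54 (1986), pp. 159–180.

[2] N. T. Courtois, *Efficient zero-knowledge authentication based on a linear algebra problem MinRank*, in Advances in Cryptology, ASIACRYPT 2001, Springer, 2001.

[3] J. Dastidar, T. Weicht, and A. S. Wein, *Improving the threshold for finding rank-1 matrices in a subspace*, arXiv:2504.17947, 2025.

[4] L. De Lathauwer, *A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 642–666.

[5] L. De Lathauwer, *Decompositions of a higher-order tensor in block terms, Part II: Definitions and uniqueness*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1033–1066.

[6] H. Derksen, N. Johnston, and B. Lovitz, *X-arability of mixed quantum states*, preprint, 2024.

[7] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020); arXiv:1808.02423.

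[8] M. Green, *Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann*, in Algebraic Curves and Projective Geometry, Lecture Notes in Math. 1389, Springer, 1989.

[9] N. Johnston, B. Lovitz, and A. Vijayaraghavan, *Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond*, in Proc. FOCS 2023; arXiv:2212.03851.

[10] J. Matoušek and P. Plecháč, *On functional separately convex hulls*, Discrete Comput. Geom., 19 (1998), pp. 105–130.

[11] D. Nion and L. De Lathauwer, *A link between the decomposition of a third-order tensor in rank-(L,L,1) terms and simultaneous matrix diagonalization*, manuscript, May 2009.

[12] M. Sørensen, I. Domanov, and L. De Lathauwer, *Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms, Part II: Algorithms*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1015–1045.
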